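# The Kernel Regime Holds at Polynomial Width for Every Joint Embedding Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models of self-supervised learning (SSL) are studied in the hope that they describe wide neural networks. Joint embedding losses are not convex, so finite-width errors can grow exponentially during training, and existing approximation bounds for general losses need a width exponential in the training time. We show that fresh data augmentations remove this obstacle. For a deep ReLU network trained on distinct views, the entire sequence of outputs is close in total variation to that of the neural tangent kernel model. The required width is polynomial in the number of views, their inverse separation, the representation dimension and the size of the updates. The loss is arbitrary, and the update need not be a gradient or even continuous. Distinct views are essential: on a repeated input, network and kernel model can separate after a number of steps logarithmic in the width. As an application, plain stochastic gradient descent on a regularized InfoNCE loss attains the optimal value of the semi-definite program over induced kernels in polynomial time.

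## 1 Introduction

Joint embedding methods learn from unlabeled data by giving similar representations to augmented views of the same input while preventing collapse. Kiani et al. (2022) transferred these methods to the kernel regime, where the representation is a linear map on a fixed feature space and training produces an "induced" kernel. They closed by proposing that the neural tangent kernel (NTK) could connect this theory to networks of finite width.

The standard NTK argument does not provide this connection at a reasonable width. It shows that each training step differs from a kernel step by an error polynomially small in the width $D$. For the square loss the dynamics are contractive, and these errors stay small. Joint embedding losses have saddle points, and some methods descend no loss at all. An error may then double at every step, so the argument controls only about $\log D$ steps.

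In this work, we compare the two models in distribution. The network's outputs are exactly those of a kernel model started from a slightly different initial function. We prove that this modified initial function has almost the correct Gaussian law, although the modification depends on the whole history of training. Errors measured in this way add up across steps and are never amplified.

Our contributions are the following:

- For deep ReLU networks and arbitrary training rules driven by the outputs, we prove that the network and its kernel model are close in total variation for $D^{\Omega(1)}$ steps on distinct views (Theorem 3.1).
- We deduce that plain stochastic gradient descent (SGD), with no injected noise, is globally optimal for a class of losses that includes InfoNCE with dot-product similarities (Theorem 3.3).
- We show that on a repeated input the kernel model can be wrong after $O(\log D)$ steps, even in distribution and for a fixed smooth loss (Theorem 3.4).

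Section 2 reviews earlier work. Section 3 states and interprets the results, and Section 4 discusses their limits. All proofs are in Appendix A.

### 1.1 Notation and setup

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $d_{TV}$ for total variation distance. Inputs are unit vectors in $\mathbb R^d$. The letter $C$ denotes constants that depend only on the depth.

The network has $L\ge2$ hidden layers of width $D$ and outputs a representation in $\mathbb R^K$:
$$h^0=x,\qquad u^\ell=V^\ell h^{\ell-1},\qquad h^\ell=\sigma(u^\ell)/\sqrt D\quad(1\le\ell\le L),\qquad f_\theta(x)=V^{L+1}h^L .$$
Here $\sigma(u)=\sqrt2\max(u,0)$, with $\sigma'(0)=0$. All weights $\theta=(V^1,\dots,V^{L+1})$ are trained, and the initialization $\theta_0$ has independent standard Gaussian entries. Backpropagation computes
$$B^{L+1}=I_K,\qquad B^\ell=D^{-1/2}\operatorname{diag}(\sigma'(u^\ell))\,(V^{\ell+1})^\top B^{\ell+1}.$$
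These matrices define the Jacobian $J_\theta(x)$: for $g\in\mathbb R^K$, layer $\ell$ of $J_\theta(x)^\top g$ is $B^\ell g\,(h^{\ell-1})^\top$.

Let $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$ and $\kappa_1(t)=\frac1\pi+\int_0^t\kappa_0$ be the arc-cosine functions (Cho & Saul, 2009). Define the kernels
$$\Sigma^0(x,x')=\langle x,x'\rangle,\qquad \Sigma^\ell=\kappa_1(\Sigma^{\ell-1}),\qquad \Pi^\ell=\prod_{r=\ell}^{L}\kappa_0(\Sigma^{r-1}),\qquad \Theta=\sum_{\ell=1}^{L+1}\Sigma^{\ell-1}\Pi^\ell .$$
Then $\Sigma=\Sigma^L$ is the covariance of the infinitely wide network at initialization, and $\Theta$ is its NTK. We write $\Phi$ for the feature map of $\Theta$ into its reproducing kernel Hilbert space (RKHS) $\mathcal H$.

Inputs $x_1,\dots,x_n$ are *$\Delta$-separated*, for $0<\Delta\le1$, if $|\langle x_i,x_j\rangle|\le1-\Delta$ whenever $i\ne j$. Random views are *diffuse* if they are independent of $\theta_0$ and, for some $A\ge1$ and $a>0$,
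$$\Pr\big(|\langle x_i,x_j\rangle|>1-t\big)\le At^a\qquad\text{for all } i\neq j,\ t>0 .$$
For $d\geq 2$, this holds when each view has a bounded density on the sphere given the others. A continuous random jitter can therefore provide it even if the underlying dataset is finite and reused for many epochs. By a union bound, diffuse views are $(\delta/An^2)^{1/a}$-separated with probability at least $1-\delta$. Degrees of polynomials below may depend on $L$ and $a$.

## 2 Related works

Joint embedding methods differ mainly in how they prevent collapse. Contrastive methods use negative pairs (van den Oord et al., 2018; Chen et al., 2020). Other methods penalize the covariance (Zbontar et al., 2021; Bardes et al., 2022), assign clusters (Caron et al., 2020), or use a predictor and a moving-average teacher (Grill et al., 2020).

**Kernel theories of SSL:** HaoChen et al. (2021), Kiani et al. (2022) and Cabannes et al. (2023) characterize minimizers of joint embedding losses. Simon et al. (2023) study the dynamics of a linearized Barlow Twins model. These works do not prove that a finite network follows the kernel model.

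**Neural tangent kernels for SSL:** The closest work is Fleissner et al. (2025). They prove that the NTK becomes constant for two-layer networks trained by gradient flow on the Barlow Twins loss, on a fixed batch and from an initial loss below one. They leave deep networks and other losses open. Anil et al. (2024) bound the movement of the NTK for some contrastive losses and show that it need not stay constant for others. Constancy of the NTK does not imply that the two trajectories agree, as Theorem 3.4 shows.

**Quantitative approximation by kernels:** Convergence to the kernel model over a fixed time horizon is well understood (Jacot et al., 2018; Yang & Littwin, 2021). Polynomial bounds are known for the square loss (Lee et al., 2019; Arora et al., 2019), and total variation bounds are known at initialization (Favaro et al., 2023). For general losses, the bound of Chizat et al. (2019) is exponential in time. Boix-Adserà & Littwin (2023) ask whether polynomial dependence is possible for general losses without conditioning assumptions. They work with gradient flow and compare individual trajectories. For discrete training of ReLU networks, we show that the answer is no on a fixed batch, and yes in distribution on fresh views.

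**Non-convex optimization:** Randomly initialized gradient descent can take exponential time to pass saddle points (Du et al., 2017). General polynomial guarantees add noise (Jin et al., 2017) or assume that the stochastic gradient excites the unstable directions (Daneshmand et al., 2018). Chapman et al. (2023) use sufficiently noisy SGD for a linear SSL objective. Theorem 3.3 needs neither device.

## 3 Contrastive and non-contrastive training at finite width

Informally, a training algorithm evaluates the network on one view after another. It then forms new weights from backpropagated vectors, with coefficients computed from the outputs seen so far.

To formalize this, list all $n$ evaluations in order, with inputs $x_1,\dots,x_n$ and outputs $z_1,\dots,z_n$. A *training rule* is any family of measurable functions $g_{ij}=g_{ij}(z_1,\dots,z_{i-1})\in\mathbb R^K$, for $j<i$. The network runs the rule as
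$$\theta_i=\theta_0+\sum_{j<i}J_{\theta_j}(x_j)^\top g_{ij},\qquad z_i=f_{\theta_i}(x_i).\tag{1}$$
The *kernel model* runs the same rule on its own outputs:
$$z_i=\xi(x_i)+\sum_{j<i}\Theta(x_i,x_j)\,g_{ij}.\tag{2}$$
The $K$ coordinates of $\xi$ are independent centered Gaussian processes with covariance $\Sigma$. Let $\mathbb P_{\rm net}$ and $\mathbb P_{\rm ker}$ be the two laws of $(z_1,\dots,z_n)$.

**Theorem 3.1 (Kernel regime at polynomial width).** *For all $\Delta$-separated inputs, every training rule and every $\rho\ge1$,*
$$d_{TV}(\mathbb P_{\rm net},\mathbb P_{\rm ker})\ \le\ \mathbb P_{\rm ker}\Big(\max_i\sum_{j<i}|g_{ij}|>\rho\Big)+C\Big(\frac{nK\rho}{\Delta}\Big)^{C}D^{-1/25}.$$

The proof is in Appendix A.2. The first term asks only that the updates have polynomial size, and it is checked in the kernel model alone. It vanishes if the coefficients are clipped. The bound involves no smoothness or stability constant of the rule, and it does not involve the input dimension. Auxiliary randomness independent of $\theta_0$ can be included by conditioning.

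**Non-contrastive losses.** Minibatch SGD with step size $\eta$ takes $g_{ij}$ to be $-\eta$ times the derivative of the batch loss in $z_j$ when $j$ belongs to an earlier batch than $i$, and zero otherwise. This covers VICReg and Barlow Twins, including any normalization of the outputs across the batch. Other common ingredients also fit (1):

- Momentum multiplies the coefficients by geometric sums.
- A stop-gradient sets some coefficients to zero.
- A moving-average teacher has weights of the form (1). Teacher and student must receive different views.
- A predictor head trained on the outputs is part of the rule.
- Ordinary weight decay reduces to (1) by rescaling, since $f_{c\theta}=c^{L+1}f_\theta$ and $J_{c\theta}=c^LJ_\theta$ for $c>0$.

**Contrastive losses.** Queues of negatives, hard negative selection and discrete cluster assignments are measurable functions of earlier outputs, so they are covered. For the SimCLR loss, which is singular at the origin because it uses cosine similarities, the first term of Theorem 3.1 can be bounded outright.

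**Corollary 3.2.** *Run SGD on the SimCLR loss with temperature $\tau$, any step size $\eta$ and any momentum in $[0,1]$, on $n$ diffuse views. Then $d_{TV}(\mathbb P_{\rm net},\mathbb P_{\rm ker})\le\delta$ once $D\ge\operatorname{poly}(n,K,A,\eta,1/\tau,1/\delta)$.*

### 3.1 Solving the SDP by gradient descent

Kiani et al. (2022) express the optimal induced kernel for batched training through a semi-definite program (SDP). We show that a network trained by SGD attains the value of the corresponding population program.

A *group* is a random tuple $(x^1,\dots,x^q)$ of views, such as an anchor, its positive partner and $q-2$ negatives. Its loss is $\psi(G)$, where $G$ is the Gram matrix of the $q$ representations. Assume that $\psi\ge0$ is convex, that $\psi(0)\le A$, and that its first three derivatives are bounded by $A$. An example is the InfoNCE loss
$$\psi(G)=-G_{12}/\tau+\log\sum_{j\ge2}e^{G_{1j}/\tau}.$$
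Induced kernels of arbitrary dimension have the form $\langle\Phi(x),S\Phi(x')\rangle$, with $S\succeq0$ a trace-class operator on $\mathcal H$. The program is
$$\mathrm{OPT}=\inf_{S\succeq0}\mathcal R(S),\qquad \mathcal R(S)=\mathbb E\,\psi\Big(\big[\langle\Phi(x^i),S\Phi(x^j)\rangle\big]_{i,j}\Big)+\alpha\operatorname{Tr}S .$$

We use the representation $sf_\theta$ with an output scale $s>0$. Each SGD step draws $b$ independent groups. It takes a step of size $\eta/s^2$ on their average loss plus $\alpha s^2|\theta-\theta_0|^2$, which is the network's version of the RKHS penalty.

**Theorem 3.3 (Global convergence).** *Let the views be diffuse and let $\alpha,\varepsilon,\delta\in(0,1)$. Suppose $K\ge\operatorname{poly}(A,q,1/\alpha,1/\varepsilon)$. There are $T,b,1/s,1/\eta,D_0$, each polynomial in $(A,q,K,1/\alpha,1/\varepsilon,1/\delta)$, with the following property. For every $D\ge D_0$, with probability at least $1-\delta$, the network after $T$ steps has average loss at most $\mathrm{OPT}+\varepsilon$ on $b$ held-out groups.*

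The proof is in Appendix A.4. In the kernel model, the initial Gaussian process has an unpredictable component at every new view, and this noise drives the iterates away from saddle points. An error bound on individual steps could not transfer this argument to the network, since small errors that depend on future noise can cancel its effect. Closeness in total variation transfers it directly.

### 3.2 Interpreting the role of augmentations

The proof of Theorem 3.1 uses randomness that training has not yet touched. Forward and backward passes access an initial weight matrix only through matrix–vector products. A new view produces a hidden activation outside the span of the earlier activations, and backward vectors outside the span of the earlier backward vectors. Their outer products are directions in weight space that affect the new output and none of the earlier computations. The weights are still Gaussian in these directions, and their fluctuation hides the finite-width error.

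A repeated input does not supply such directions at the required scale, and the conclusion can then fail badly.

**Theorem 3.4 (Failure on a fixed batch).** *Let $K=1$. There is a smooth, compactly supported $\psi:\mathbb R\to\mathbb R$ such that gradient descent on $\psi(f_\theta(x))$, for a single input $x$ and step size $1/(L+1)$, behaves as follows for all large $D$.*

1. *In the kernel model, with probability at least $0.99$, $z_i=10$ for all $i\ge2$.*
2. *In the network, with probability at least $0.99$, $|z_i-10|\ge1$ for all $i\ge2\log_2D$.*

The proof in Appendix A.5 shows that the network's NTK stays within $o(1)$ of its limit throughout this run. The failure comes entirely from the amplification of errors.

### 3.3 Downstream tasks

Downstream inputs can be appended to the list of evaluations, as long as the whole list is separated. On them, (2) reads $z(x)=\xi(x)+Mk_{X,x}$, where $k_{X,x}=(\Theta(x_j,x))_j$ and the columns of $M$ are the final coefficients. This is the representer form of Kiani et al. (2022), plus the initial function.

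Total variation cannot increase under further processing. The induced kernel matrix on the downstream data, its complexity measures, and the test error of any probe therefore have the same law in the two models, up to the bound in Theorem 3.1. Fine-tuning on further distinct views is another training rule and is covered too.

## 4 Discussion

With fresh augmentations, every high-probability statement about the outputs of the kernel model holds for a network of polynomial width, provided the updates have polynomial size. Instability of the training dynamics does not matter. The same conclusion applies outside SSL to any training procedure of the form (1).

The polynomials are large, and we have not optimized them. The results concern the lazy parametrization and do not describe feature learning in hidden layers. We treat fully connected networks without hidden normalization layers or coordinatewise adaptive optimizers. Theorem 3.3 also uses dot-product similarities, large batches and a small output scale. Extending Theorem 3.1 to other backbones with a fully connected projector is a natural next step.

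## A Deferred proofs

### A.1 The network near initialization

The two lemmas here are of a standard kind (Allen-Zhu et al., 2019; Arora et al., 2019; Oymak & Soltanolkotabi, 2020). We prove the versions that we need.

**Lemma A.1.** *On $\Delta$-separated inputs, the kernel matrices of $\Sigma^1,\dots,\Sigma^L$ and of $\Pi^L$ are all at least $\lambda I$, where $\lambda=C^{-1}(\Delta/\log2n)^{5/2}$.*

*Proof.* The power series of $\kappa_0$ and $\kappa_1$ have nonnegative coefficients, and entrywise powers of positive semi-definite matrices are positive semi-definite. By the arcsine series, the coefficient of $t^k$ in $\kappa_1$ is at least $k^{-5/2}/C$ for even $k\geq2$.

Take the smallest even $k\ge\log(2n)/\Delta$. The matrix $[\langle x_i,x_j\rangle^k]$ has unit diagonal and off-diagonal entries at most $1/2n$, so it is at least $I/2$. This proves the bound for $\Sigma^1$. The linear terms of the two series give $\Sigma^{\ell+1}\succeq\Sigma^\ell/2$ and $\Pi^L\succeq\Sigma^{L-1}/\pi$. Since $L\ge2$, the lemma follows. ∎

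Let $\Lambda$ denote quantities bounded by $C(K\log D)^C$.

**Lemma A.2.** *Fix any $n$ inputs, and let $D\ge\max(n,K,C)$. With probability at least $1-1/D$, the following hold for all $i,j,\ell$, all $1\le R\le\sqrt D$, and all $\theta,\theta'$ within distance $R$ of $\theta_0$.*

*(a) At $\theta_0$, the quantities $\langle h^\ell(x_i),h^\ell(x_j)\rangle$ and $B^\ell(x_i)^\top B^\ell(x_j)$ are within $\Lambda D^{-1/4}$ of $\Sigma^\ell(x_i,x_j)$ and $\Pi^\ell(x_i,x_j)I_K$, respectively.*

*(b) The values of $h^\ell(x_i)$ and $B^\ell(x_i)$ at $\theta$ are within $\Lambda(R^2/D)^{1/6}$ of their values at $\theta_0$.*

*(c) $\|J_\theta(x_i)J_{\theta'}(x_j)^\top-\Theta(x_i,x_j)I_K\|\le\Lambda(R^2/D)^{1/6}$.*

*Proof.* We use $O(D^4)$ concentration estimates, each with failure probability at most $D^{-6}$. Fix two inputs $x,x'$.

*Forward pass.* Given the previous layer, the coordinates of $(u^\ell(x),u^\ell(x'))$ are independent Gaussian pairs. Their covariance is the Gram matrix of $h^{\ell-1}(x),h^{\ell-1}(x')$. Let $t$ be the cosine between these two vectors. The conditional mean of the product of activations is $|h^{\ell-1}(x)||h^{\ell-1}(x')|\kappa_1(t)$, and that of the product of derivatives is $\kappa_0(t)$.

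The function $\kappa_1$ is Lipschitz. Bernstein's inequality and induction therefore give the first half of (a), with error $C\log D/\sqrt D$. Since $\kappa_0$ is $\frac12$-Hölder, we also get
$$\tfrac1D\langle\sigma'(u^\ell(x)),\sigma'(u^\ell(x'))\rangle=\kappa_0(\Sigma^{\ell-1}(x,x'))+O(\Lambda D^{-1/4}).\tag{3}$$

*Backward pass.* Let $P^\ell$ project onto the span of $h^\ell(x),h^\ell(x')$. On an enlarged probability space, write
$$V^{\ell+1}=V^{\ell+1}P^\ell+\tilde V^{\ell+1}(I-P^\ell),$$
where the $\tilde V^{\ell+1}$ are independent standard Gaussian matrices, independent of both forward passes.

For a column $b^{\ell+1}$ of $B^{\ell+1}$ at either input, put $p^\ell=(V^{\ell+1})^\top b^{\ell+1}$ and $\tilde p^\ell=(\tilde V^{\ell+1})^\top b^{\ell+1}$. The vector $b^{\ell+1}$ is determined by the forward passes and the matrices $\tilde V^r$ with $r\ge\ell+2$. Given these, $\tilde p^\ell$ has law $\mathcal N(0,|b^{\ell+1}|^2I)$. We show by downward induction that
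$$|b^{\ell+1}|\le\Lambda,\qquad|p^\ell-\tilde p^\ell|\le\Lambda,\qquad\|p^\ell\|_\infty\le\Lambda.\tag{4}$$

The first bound is trivial for $\ell=L$. Otherwise it follows from the third bound at level $\ell+1$. For the second bound, write
$$p^\ell-\tilde p^\ell=P^\ell p^\ell-P^\ell\tilde p^\ell .$$
The last term is a Gaussian vector in at most two dimensions, so its norm is at most $\Lambda$. In an orthonormal basis of the range of $P^\ell$, chosen as a function of $h^\ell(x),h^\ell(x')$, the coordinates of $P^\ell p^\ell$ are $\langle V^{\ell+1}e,b^{\ell+1}\rangle$. Here $V^{\ell+1}e$ is a standard Gaussian vector determined by the forward passes. For $\ell=L$, the inner product is one of its entries. For $\ell<L$, it equals $\langle y,p^{\ell+1}\rangle$, where
$$y=D^{-1/2}\operatorname{diag}(\sigma'(u^{\ell+1}))V^{\ell+1}e$$
is determined by the forward passes and has norm at most $C$. Now $\langle y,\tilde p^{\ell+1}\rangle$ is conditionally Gaussian with variance at most $\Lambda$, and $|p^{\ell+1}-\tilde p^{\ell+1}|\le\Lambda$. This proves the second bound. The third follows from the second and Gaussian tails.

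By (4), replacing $p^\ell$ by $\tilde p^\ell$ changes each entry of $B^\ell(x)^\top B^\ell(x')$ by at most $\Lambda/\sqrt D$. Conditional Bernstein bounds and (3) then give
$$B^\ell(x)^\top B^\ell(x')=\kappa_0(\Sigma^{\ell-1}(x,x'))\,B^{\ell+1}(x)^\top B^{\ell+1}(x')+O(\Lambda D^{-1/4}).$$
This completes (a).

*Perturbations.* Let a prefix $\delta$ denote the change from $\theta_0$ to $\theta$. Initially $\|V^\ell\|\le3\sqrt D$ for $\ell\ge2$. Induction gives $|\delta u^\ell|\le CR$ and $|\delta h^\ell|\le CR/\sqrt D$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the fraction of initial coordinates of $u^\ell$ in $[-t,t]$ is at most $2t+\Lambda/\sqrt D$, for all $t$ at once. Any other coordinate must move by more than $t$ to change $\sigma'$, and at most $CR^2/t^2$ coordinates do so. Taking $t=(R^2/D)^{1/3}$, we see that $\sigma'$ changes on a fraction at most $\Lambda t$ of the coordinates. By (4),
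$$|\delta b^\ell|\le\Lambda\sqrt t+\sqrt{2/D}\,|\delta p^\ell|,\qquad|\delta p^\ell|\le\Lambda R+4\sqrt D\,|\delta b^{\ell+1}| .$$
Downward induction proves (b). Part (c) follows from (a), (b) and the identity
$$J_\theta(x)J_{\theta'}(x')^\top=\sum_{\ell=1}^{L+1}\langle h^{\ell-1}_\theta(x),h^{\ell-1}_{\theta'}(x')\rangle\,B^\ell_\theta(x)^\top B^\ell_{\theta'}(x').\qquad∎$$

We will also use
$$f_{\theta'}(x)-f_\theta(x)=\int_0^1J_{\theta+t(\theta'-\theta)}(x)\,(\theta'-\theta)\,dt.\tag{5}$$
This is valid for ReLU. Along the segment, each preactivation is piecewise polynomial in $t$. Except at finitely many points it is either nonzero or locally zero, and the chain rule holds in both cases.

### A.2 Proof of the total variation bound

We first record that a nearly affine image of a Gaussian vector is nearly Gaussian.

**Lemma A.3.** *Let $c\sim\mathcal N(0,I_K)$. Suppose that $e:\mathbb R^K\to\mathbb R^K$ is measurable, and that on the ball of radius $r$ it is $\epsilon$-Lipschitz and bounded by $\epsilon\le\frac12$. Then*
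$$d_{TV}(c+e(c),c)\le\Pr(|c|>r)+(K+r+1)\epsilon .$$

*Proof.* On the ball, $y\mapsto y+e(y)$ is injective, and its Jacobian determinant is at least $(1-\epsilon)^K$ almost everywhere. The Gaussian density at $y+e(y)$ is at least $\exp(-(r+1)\epsilon)$ times that at $y$. By change of variables, every Borel set $E$ satisfies
$$\Pr(c\in E)\ge\big(1-(K+r+1)\epsilon\big)\Pr\big(|c|\le r,\ c+e(c)\in E\big).\qquad∎$$

*Proof of Theorem 3.1.* Write $X\lesssim Y$ for $X\le C(nK\rho\log D/\Delta)^CY$. We may assume $D\ge C(nK\rho/\Delta)^C$ with $C$ as large as needed, since otherwise the bound is trivial.

**Step 1: truncation.** Modify the rule by setting all $g_{ij}$ in round $i$ to zero whenever $\sum_j|g_{ij}|>\rho$. Let $\mathcal Z$ be the set of output sequences for which this never happens. In each model, the original and modified laws agree on subsets of $\mathcal Z$. Marking modified laws with primes, we have for every event $E$
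$$\mathbb P_{\rm ker}(E)-\mathbb P_{\rm net}(E)\le\mathbb P_{\rm ker}(\mathcal Z^c)+\mathbb P'_{\rm ker}(E\cap\mathcal Z)-\mathbb P'_{\rm net}(E\cap\mathcal Z).$$
It therefore suffices to prove $d_{TV}\lesssim D^{-1/24}$ for rules that always satisfy $\sum_j|g_{ij}|\le\rho$.

**Step 2: the effective initial function.** Run the network, and define
$$m_i=\sum_{j<i}\Theta(x_i,x_j)g_{ij}(z_1,\dots,z_{i-1}),\qquad\tilde\xi_i=z_i-m_i,\qquad\xi^0_i=f_{\theta_0}(x_i).$$
The map $z\mapsto\tilde\xi$ is a deterministic measurable bijection, inverted one coordinate at a time. It sends $\mathbb P_{\rm ker}$ to $\mathcal N(0,\Sigma\otimes I_K)$. We must therefore bound the distance from the law of $\tilde\xi$ to this Gaussian law.

On the event of Lemma A.2, part (c) and induction give $|\theta_i-\theta_0|\le\sqrt{L+2}\,\rho$. Substituting (1) into (5) and applying (c) again,
$$|\tilde\xi_i-\xi_i^0|\lesssim D^{-1/6}.\tag{6}$$

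Given the hidden weights, $\xi^0$ is a centered Gaussian vector with covariance $[\langle h^L(x_i),h^L(x_j)\rangle]\otimes I_K$. Lemmas A.1 and A.2(a), together with Pinsker's inequality, give
$$d_{TV}\big(\xi^0,\mathcal N(0,\Sigma\otimes I_K)\big)\lesssim D^{-1/4}.$$

Define the hybrid vectors
$$Y_i=(\tilde\xi_1,\dots,\tilde\xi_i,\xi^0_{i+1},\dots,\xi^0_n),$$
so that $Y_0=\xi^0$ and $Y_n=\tilde\xi$. It remains to show, for each $i$, that
$$d_{TV}(Y_i,Y_{i-1})\lesssim D^{-1/24}.\tag{7}$$

**Step 3: conditioning.** Fix $i$. Let $V$ be the initial value of the $D\times D$ matrix $V^L$. Write $h_j$ and $B_j$ for $h^{L-1}(x_j)$ and $B^L(x_j)$ at the weights $\theta_j$. Write $h_j^0$ and $B_j^0$ for the same quantities at $\theta_0$.

Round $j$ accesses $V$ only through the products $Vh_j$ and $V^\top B_j$. Indeed, the difference between the current matrix and $V$ is built from vectors computed in earlier rounds. Let $\mathcal F$ be generated by:

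- all the other initial matrices;
- the products $Vh_j^0$ for $j>i$;
- the products $Vh_j$ and $V^\top B_j$ for $j<i$, revealed in chronological order.

Then $\mathcal F$ determines every coordinate of $Y_i$ and $Y_{i-1}$ except the $i$-th. It also determines $m_i$, $h_i$, $h_i^0$ and $\theta_i-\theta_0$.

Let $P$ project orthogonally to the columns of the $B_j$ with $j<i$. Let $Q$ project orthogonally to the $h_j$ with $j<i$ and the $h_j^0$ with $j>i$. Each revealed product is a linear measurement of $V$, chosen as a function of the preceding answers. By induction on the measurements, $V-PVQ$ is $\mathcal F$-measurable, and given $\mathcal F$ the matrix $PVQ$ is a standard Gaussian element of the space $\{PUQ:U\in\mathbb R^{D\times D}\}$. This is the conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011).

**Step 4: isolating $K$ fresh Gaussian variables.** The directions that move output $i$ depend on its activation pattern, which $\mathcal F$ does not determine. We therefore reveal most, but not all, of the remaining randomness.

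Put $\beta=D^{-1/8}$. On an enlarged probability space, write
$$PVQ=\sqrt{1-\beta^2}\,V'+\beta V'',$$
where, given $\mathcal F$, the matrices $V'$ and $V''$ are independent standard Gaussian elements of the same space. Let $\mathcal F'$ be generated by $\mathcal F$ and $V'$. The quantities
$$u'=(V-\beta V'')h_i^0,\qquad B'=D^{-1/2}\operatorname{diag}(\sigma'(u'))(V_0^{L+1})^\top,\qquad\Gamma=B'^\top PB',\qquad\nu=|Qh_i^0|$$
are $\mathcal F'$-measurable, where $V_0^{L+1}$ is the initial output matrix.

Let $\mathcal G$ be the event that the conclusions of Lemma A.2 hold and $|V''h_i^0|\le2\sqrt D|h_i^0|$. Its probability is at least $1-2/D$. On $\mathcal G$, the preactivation $u'$ is produced by a rank-one change of $V$ of norm at most $2\beta\sqrt D$. Lemma A.2(b) therefore gives
$$\|B'-B_i^0\|\lesssim\beta^{1/3}=D^{-1/24}.\tag{8}$$

On $\mathcal G$, the Gram matrix of $(B_1,\dots,B_{i-1},B')$ is thus at distance $\lesssim D^{-1/24}$ from a principal submatrix of $\Pi^L\otimes I_K$. The Gram matrix of $(h_1,\dots,h_{i-1},h_i^0,\dots,h_n^0)$ is similarly close to $\Sigma^{L-1}$. By Lemma A.1, both are at least $\lambda I/2$. Since $\Gamma$ and $\nu^2$ are Schur complements of these matrices,
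$$\Gamma\succeq\lambda I/2,\qquad\nu^2\ge\lambda/2.\tag{9}$$

Work on the $\mathcal F'$-measurable event (9), and set
$$v=Qh_i^0/\nu,\qquad O=PB'\Gamma^{-1/2},\qquad c=O^\top V''v .$$
The columns of $O$ are orthonormal and lie in the range of $P$. The unit vector $v$ lies in the range of $Q$. Let $\mathcal F''$ be generated by $\mathcal F'$ and $V''-Ocv^\top$. Given $\mathcal F''$, the vector $c$ has law $\mathcal N(0,I_K)$.

**Step 5: both outputs are nearly the same affine function of $c$.** For $y\in\mathbb R^K$, add $\beta O(y-c)v^\top$ to layer $L$ of $\theta_0$ and of $\theta_i$. Call the results $\theta_0(y)$ and $\theta_i(y)$. For fixed $y$, both are $\mathcal F''$-measurable, because $\theta_i-\theta_0$ is $\mathcal F$-measurable. Hence
$$F^0(y)=f_{\theta_0(y)}(x_i),\qquad F(y)=f_{\theta_i(y)}(x_i)-m_i$$
are $\mathcal F''$-measurable functions. They satisfy $F^0(c)=\xi_i^0$ and $F(c)=\tilde\xi_i$.

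Put $r=\sqrt K+\log D$, so that $|c|\le r$ except with probability $1/D$. Suppose that $\mathcal G$ holds and $|c|\le r$. For $|y|\le r$, both weight vectors lie within $C\rho+2r$ of $\theta_0$. By (5), increments of $F$ are obtained by integrating the matrix
$$\beta\,\langle v,h_i\rangle\,B^L_{\theta_i(y)}(x_i)^\top O .$$
For $F^0$ the same formula holds with $h_i^0$ and $\theta_0(y)$. By Lemma A.2(b) and (8), both matrices are at distance $\lesssim\beta D^{-1/24}$ from
$$\Xi=\beta\nu B'^\top O=\beta\nu\Gamma^{1/2}.$$
By (9), $\|\Xi^{-1}\|\le2/(\beta\lambda)$.

Define $e^0$ and $e$ by
$$F^0(y)=F^0(0)+\Xi\big(y+e^0(y)\big),\qquad F(y)=F^0(0)+\Xi\big(y+e(y)\big).$$
On the ball of radius $r$, both have Lipschitz constant $\lesssim D^{-1/24}$. Moreover $e^0(0)=0$, and (6) gives
$$|e(c)-e^0(c)|=|\Xi^{-1}(\tilde\xi_i-\xi^0_i)|\lesssim D^{-1/6}/\beta=D^{-1/24}.$$
So both functions also have supremum $\lesssim D^{-1/24}$ on the ball.

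The event that (9) and these bounds on $e$ and $e^0$ hold is $\mathcal F''$-measurable. It contains $\mathcal G\cap\{|c|\le r\}$, so its probability is at least $1-3/D$. On this event, Lemma A.3 shows that the conditional laws of $\tilde\xi_i$ and $\xi^0_i$ are both at distance $\lesssim D^{-1/24}$ from $\mathcal N(F^0(0),\Xi\Xi^\top)$.

All other coordinates of $Y_i$ and $Y_{i-1}$ coincide and are $\mathcal F''$-measurable. Averaging over $\mathcal F''$ proves (7), and summing over $i$ proves the theorem. ∎

### A.3 The SimCLR loss

*Proof of Corollary 3.2.* Condition on inputs that are $(\delta/An^2)^{1/a}$-separated. Each anchor's loss has gradient at most $2/\tau$ in each normalized representation. The averaged batch loss therefore has gradient at most $2/(\tau|z_j|)$ in $z_j$. Momentum contributes a factor of at most $n$, so
$$\sum_j|g_{ij}|\le\frac{2\eta n^2}{\tau\min_j|z_j|}.$$
In the kernel model, the first coordinate of $z_j$ given the earlier outputs is Gaussian with variance at least $\lambda$, by Lemma A.1. Hence $\min_j|z_j|\ge\delta\sqrt\lambda/n$ with probability at least $1-\delta$. Apply Theorem 3.1 with the resulting polynomial $\rho$, and rescale $\delta$. ∎

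### A.4 Proof of global convergence

We prove Theorem 3.3 in the kernel model and then transfer it. The escape step adapts the two-trajectory argument of Jin et al. (2017). The optimality step is an approximate form of the rank-deficiency argument of Journée et al. (2010).

**Setup.** For $W:\mathcal H\to\mathbb R^K$, put $\mathcal L(W)=\mathcal R(W^*W)$. Let $\hat{\mathcal L}_t(W,\zeta)$ be the average loss on batch $t$ with representations $W\Phi(x)+\zeta_x$, plus $\alpha|W|^2$. The kernel model is
$$W_0=0,\qquad W_{t+1}=W_t-\eta\nabla_W\hat{\mathcal L}_t(W_t,\zeta_t),\qquad\zeta_t=(s\xi(x))_{x\in\text{batch }t}.$$
Batch $T$ is the held-out batch, so there are $n=qb(T+1)$ views.

Write $|\zeta|_\infty=\max_x|\zeta_x|$ and $R=\sqrt{(A+1)/\alpha}$. For $|W|\le R+1$ and $|\zeta|_\infty\le1$, the regularized loss of one group and its first three derivatives in $(W,\zeta)$ are bounded by some $M\geq1$. We can take $M=\operatorname{poly}(A,q,R)$, independent of $K$, and such that it also bounds the second derivative of $\mathcal R$. For a window length $N$ chosen below, set
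$$\eta=\frac1{2M},\quad\gamma=\frac\varepsilon{R^2},\quad r=\frac\gamma{100MN},\quad T=N\Big\lceil\frac{(A+1)N}{r^2}\Big\rceil,\quad\omega=\frac\varepsilon T\le r .$$
We require $K\ge4MR^2/\gamma$.

For polynomially large $b$ and then $1/s$, each of the following holds with probability at least $1-\delta$.

1. The views are $(\delta/An^2)^{1/a}$-separated.
2. $|\zeta_t|_\infty\le\omega/M$ for all $t\le T$.
3. Whenever $|W_t|\le R$, the value, gradient and Hessian of $\hat{\mathcal L}_t(\cdot,0)$ at $W_t$ are within $\omega$ of those of $\mathcal L$.

Item 2 follows from Gaussian tails. For item 3, batch $t$ is independent of $W_t$, and we apply Chebyshev's inequality and a union bound. The Hessian of one group, less $2\alpha I$, has rank at most $qK$, so its Hilbert–Schmidt norm is polynomially bounded.

**Descent.** Under items 2 and 3, the gradient error is at most $2\omega$. Smoothness gives
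$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac{|W_{t+1}-W_t|^2}{2\eta}+2\omega^2.\tag{10}$$
Since $2T\omega^2\le\varepsilon$, induction gives $\mathcal L(W_t)\le A+1$ and $|W_t|\le R$. Summing (10) gives $\sum_t|W_{t+1}-W_t|^2\le A+1$. In one of the $T/N$ disjoint windows, this sum is at most $r^2/N$. If that window starts at $t$, then
$$|W_{t+j}-W_t|\le r\quad(0\le j\le N),\qquad|\nabla\mathcal L(W_t)|\le r/\eta+2\omega\le\gamma.\tag{11}$$

**Escape.** Say that the run *stalls at $t$* if both of the following hold:

- At times $t,\dots,t+N$, the iterates have norm at most $R$, lie within $r$ of $W_t$, and satisfy the bounds in items 2 and 3.
- The Hessian $H=\nabla^2\mathcal L(W_t)$ has lowest spectral value $-\gamma_0<-\gamma$.

Condition on inputs satisfying item 1 and on all $\zeta_{t'}$ with $t'\ne t$. This fixes $W_t$ and $H$. Since $H-2\alpha I$ is compact, $-\gamma_0$ has a unit eigenvector $U$. Put $v=(U\Phi(x))_{x\in\text{batch }t}$, so that $|v|\le\sqrt{n(L+1)}$.

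If some value of $\zeta_t$ stalls, then for $t\le t'\le t+N$, $|W-W_t|\le r$ and $|\zeta|_\infty\le\omega/M$,
$$\|\nabla_W^2\hat{\mathcal L}_{t'}(W,\zeta)-H\|\le3Mr+2\omega\le\gamma/(20N).\tag{12}$$
Shifting $\zeta$ by $cv$ changes the representations of batch $t$ exactly as shifting $W$ by $cU$ does. Hence
$$\partial_c\nabla_W\hat{\mathcal L}_t(W_t,\zeta+cv)=\big(\nabla_W^2\hat{\mathcal L}_t(W_t,\zeta+cv)-2\alpha I\big)U.\tag{13}$$
In particular, (12) forces $v\ne0$.

Suppose that both $\zeta_t$ and $\zeta_t+cv$ stall. Let $d_j$ be the difference of the two runs at time $t+j$. By (12) and (13),
$$d_1=\eta c\big((\gamma_0+2\alpha)U+E_0\big),\qquad d_{j+1}=(I-\eta H-\eta E_j)d_j\quad(1\le j<N),$$
where $|E_0|\le\gamma/20$ and $\|E_j\|\le\gamma/(20N)$. Thus $|\langle U,d_1\rangle|\ge0.9|d_1|$.

We have $\|I-\eta H\|=1+\eta\gamma_0$. The product of the $N-1$ perturbed factors therefore differs from $(I-\eta H)^{N-1}$ by at most $(e^{1/20}-1)(1+\eta\gamma_0)^{N-1}$. It follows that
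$$1\ge2r\ge|d_N|\ge\tfrac12\eta\gamma|c|(1+\eta\gamma)^{N-1}.$$
This bounds the diameter of the stalling set on each line parallel to $v$. By Lemma A.1, the conditional density of $\zeta_t$ along such a line is at most $1/(s\sqrt\lambda)$. The probability of stalling at some time is therefore at most
$$\frac{2T\sqrt{n(L+1)}}{\eta\gamma s\sqrt\lambda}\,(1+\eta\gamma)^{1-N}.$$
The prefactor is polynomial in $N$ and the parameters of the theorem. A polynomial $N$ makes this probability at most $\delta$.

**Optimality.** With probability at least $1-4\delta$, some iterate $W=W_t$ thus satisfies (11) and $\nabla^2\mathcal L(W)\succeq-\gamma I$. Choose a unit vector $y\in\mathbb R^K$ with $|W^*y|^2\le R^2/K$. For any unit $g\in\mathcal H$, testing the Hessian on $yg^*$ gives
$$-\gamma\le2\langle g,\nabla\mathcal R(W^*W)g\rangle+4MR^2/K .$$
Hence $\nabla\mathcal R(W^*W)\succeq-\gamma I$.

Every $S\succeq0$ with $\mathcal R(S)\le\mathcal R(0)$ has $\operatorname{Tr}S\le R^2$. By convexity,
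$$\mathcal L(W)-\mathcal R(S)\le\tfrac12\langle\nabla\mathcal L(W),W\rangle+\gamma\operatorname{Tr}S\le2\varepsilon .$$
By (10), $\mathcal L(W_T)\le\mathrm{OPT}+3\varepsilon$. By items 2 and 3, the held-out loss is at most $\mathrm{OPT}+5\varepsilon$.

**Transfer.** The network's update has the form (1). For $j$ in batch $t'$ and $i$ in batch $t>t'$, the coefficient $g_{ij}$ is $-(\eta/s)(1-2\eta\alpha)^{t-t'-1}$ times the derivative of the loss of batch $t'$ in the representation $sz_j$. In the kernel model, these coefficients are polynomially bounded on the event above. The held-out loss is a function of the outputs. Apply Theorem 3.1 conditionally on the inputs, and rescale $\varepsilon$ and $\delta$. ∎

### A.5 Proof of failure on a fixed batch

Let $w:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $[-\frac32,\frac32]$. Choose a smooth, compactly supported $\psi$ with
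$$\psi'(z)=z-10\ \text{ on }[-5,5],\qquad\psi'(z)=-(z-10)\,w(z-10)\ \text{ on }[6,14].$$

**The kernel model.** Since $\Theta(x,x)=L+1$, the recursion is $z_{i+1}=z_i-\psi'(z_i)$, with $z_1\sim\mathcal N(0,1)$. If $|z_1|\le5$, then $z_i=10$ for all $i\ge2$. This proves the first claim.

**The first step of the network.** Assume $|z_1|\le5$ and the conclusions of Lemma A.2. This event has probability greater than $0.999$ for large $D$. By (5), $z_2=10+o(1)$. We show that $|z_2-10|\ge1/D$ outside a further event of probability $o(1)$.

Write the weights as $(\vartheta,y)$, where $\vartheta$ contains the hidden layers and $y$ is the output row. Let $J^{\rm hid}(\vartheta,y)$ be the gradient in $\vartheta$, which is linear in $y$. Let $h$ be the initial value of $h^L(x)$. Decompose the initial row as
$$y_0=y_\parallel+t\bar y,\qquad y_\parallel\parallel h,\quad\bar y\perp h,\quad|\bar y|=\sqrt D,\quad t>0 .$$
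The variable $t$ is independent of $(\vartheta_0,y_\parallel,\bar y)$, and $Dt^2\sim\chi^2_{D-1}$. Its density is $O(\sqrt D)$. With probability $1-o(1)$, it lies in the interval $\mathcal I=\{t:|t-1|\le\log D/\sqrt D\}$.

The output $z_1$ does not depend on $t$, and neither does $g=(10-z_1)/(L+1)$. After one step the weights are
$$\vartheta(t)=\vartheta_0+gJ^{\rm hid}(\vartheta_0,y_\parallel+t\bar y),\qquad y(t)=y_\parallel+t\bar y+gh .$$
They are affine in $t$. By (5), for almost every $t$,
$$\frac{dz_2}{dt}=f_{(\vartheta(t),\bar y)}(x)+g\big\langle J^{\rm hid}(\vartheta(t),y(t)),J^{\rm hid}(\vartheta_0,\bar y)\big\rangle .$$

If the realized value of $t$ lies in $\mathcal I$, then all these weights are within $O(\log D)$ of $\theta_0$, uniformly over $t\in\mathcal I$. By Lemma A.2(a) and (b), any two hidden gradients in this ball have inner product $L+o(1)$. So the second term equals $gL+o(1)$. The first term also equals $gL+o(1)$, by (5) and the identity $f_{(\vartheta_0,\bar y)}(x)=0$. Thus $dz_2/dt\ge1$ almost everywhere on $\mathcal I$.

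This last property depends only on $(\vartheta_0,y_\parallel,\bar y)$. When it holds, the set of $t\in\mathcal I$ with $|z_2-10|<1/D$ has length at most $2/D$. Its probability is therefore $O(D^{-1/2})$.

**Later steps.** While the weights stay within $\log D$ of $\theta_0$, equation (5) and Lemma A.2(c) give $z_{i+1}-z_i=-(1+o(1))\psi'(z_i)$, uniformly in $i$. For $z_i\in[6,14]$, this reads
$$z_{i+1}-10=\big(1+(1+o(1))\,w(z_i-10)\big)(z_i-10).$$
For $i\ge2$, the sequence therefore moves monotonically away from $10$ and stays in $[6,14]$. It follows that $\sum_i|\psi'(z_i)|\le20$. The weights move a total distance $O(1)$, so by induction these estimates hold at all times.

Finally, $|z_i-10|$ grows by a factor of at least $1.9$ per step until it exceeds $1$. It starts from at least $1/D$, so it is at least $1$ for all $i\ge2\log_2D$. ∎
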